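\documentclass[12pt,letterpaper]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsthm, amsmath, amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem*{definition*}{Definition}
\newtheorem*{example*}{Example}
\newtheorem*{remark*}{Remark}

\newcommand{\X}{\mathcal{X}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\Prob}{\mathcal{P}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\To}{\Rightarrow}

\title{Meager Success without Finite Precision:\\ An Exact Theory for Arbitrary Tests}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\noindent Lin (2026) proves that, if two hypotheses are dense in their union, a finite-precision test that is consistent on a dense part of each is consistent only on a meager set. This paper removes both the finite-precision assumption and the density assumption. For every testing problem I identify a set of measures, defined topologically, that is meager if and only if Lin's conclusion holds for all measurable tests, randomized or not. For Borel hypotheses it is, up to a meager set, the largest domain of consistency that a densely consistent test can have. A second theorem shows that, for dominated analytic hypotheses, meager success on a compact subproblem is the only obstacle to pointwise consistency. A third gives the exact replacement for dense consistency in distribution-free problems. It implies that any test of conditional independence that is consistent against all alternatives is inconsistent on a comeager subset of the space of all distributions.
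\end{abstract}

\section{Introduction}

When a theorem says that no test can succeed, how much of the blame belongs to the problem, and how much to the restrictions placed on the tests? Consider the main theorem of Lin (2026). It concerns two hypotheses, each dense in their union, and a very modest demand: that a test converge to the truth on a dense part of each. The theorem says that any test meeting this demand fails on a comeager set of measures, provided that it is a {\em finite-precision} test in the sense of Boeken, Skapinakis, Genin \& Mooij (2026), one whose acceptance regions are open.

The proviso cannot simply be deleted, even in Lin's leading example, the distribution-free testing of conditional independence. Take a countable dense set of alternatives and a meager set of data points that carries them all, and reject just when the first observation falls in that set. (The device resembles the category test of Dekel \& Feinberg 2006.) This test is densely consistent in each hypothesis, and it is consistent on a comeager set; see Section 6. Nobody would use it. But it shows that we do not yet know in which problems meager success is forced by the problem itself.

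The known answers rest on continuity. Koplowitz, Steif \& Nerman (1995) establish meager success for Cover's (1973) problem of deciding whether a coin has rational bias, and Leshem (2026, Appendix B) extends this to families that are continuous in total variation. Topological obstacles to the pointwise consistency of arbitrary tests are obtained by Dembo \& Peres (1994) for densities in $L^p$ with $p>1$, by Kleijn (2022) for uniformly integrable densities, and by Ermakov (2017) under setwise $\sigma$-compactness. Most recently, Sutherland (2026) proves that no test of conditional independence is pointwise consistent, and that failure is generic within a compact family of laws with a common density bound. That family is nowhere dense in the space of all laws. In all these settings, the assumptions make the power of a test a continuous function of the distribution, on the model or on countably many pieces of it.

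I show that what matters is a weaker property than continuity, and that it matters only at certain measures. A measure that lacks the property will be called {\em exposed}. There are three results.

Theorem 1 (Section 3) applies to every problem and to all measurable tests. It uses the location of the exposed measures to determine where a densely consistent test must generically fail and where it can generically succeed. This turns Lin's sufficient condition for impossibility, valid for finite-precision tests, into a necessary and sufficient condition valid for all tests.

Theorem 2 (Section 4) is a converse. In a dominated problem with analytic hypotheses, whenever pointwise consistency is unachievable, there is a compact subproblem in which Theorem 1 forces meager success. No integrability assumption is made on the densities. Section 5 explains the role of domination.

Theorem 3 (Section 6) treats distribution-free problems, where dense consistency is too easily achieved. It says exactly which sets of measures are so large that consistency on them forces meager success. The conditionally dependent distributions form such a set. So the comeager failure in Lin's example does hold for every test that detects every alternative.

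\section{Definitions}

Let $\X$ be a Polish space, and let $\Prob=\Prob(\X)$ be the space of its Borel probability measures, with the weak topology. A {\em problem} is a pair of disjoint sets $H_0,H_1\subseteq\Prob$, and its {\em model} is $W=H_0\cup H_1$, assumed nonempty. Topological terms applied to sets of measures refer to $W$ unless another space is named. A set has the {\em Baire property} iff it differs from an open set by a meager set; all Borel sets do. A set of measures is {\em dominated} iff its members are all absolutely continuous with respect to one probability measure. Data are IID, and $P^nf$ is the integral of $f$ under the $n$-fold product of $P$.

A {\em test} $\varphi$ consists of Borel functions $\varphi_n^0,\varphi_n^1:\X^n\to[0,1]$ with $\varphi_n^0+\varphi_n^1\le1$, for $n\ge 1$. Here $\varphi_n^i$ is the probability of announcing $H_i$, so randomization and suspension of judgment are both allowed. A test has {\em finite precision} iff each $\varphi_n^i$ is the indicator of an open set. It is {\em consistent} at $P\in H_i$ iff $P^n\varphi_n^i\to1$. Following Lin (2026), call it
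\begin{itemize}
\item {\em pointwise}, {\em comeagerly}, or {\em nonmeagerly consistent} iff the set of measures at which it is consistent is all of $W$, is comeager, or is nonmeager, respectively;
\item {\em densely consistent in each hypothesis} iff that set contains a dense subset of $H_0$ and a dense subset of $H_1$.
\end{itemize}

The following notion depends on the model alone, and not on how it is divided into hypotheses.

\begin{definition*}
A measure $Q\in W$ is {\em exposed} (in $W$) iff there are $n\ge1$, an open set $O\subseteq\X^n$, and a number $c>Q^n(O)$ such that $\{P\in W:P^n(O)>c\}$ is dense in some neighborhood of $Q$.
\end{definition*}

The maps $P\mapsto P^n(O)$ are lower semicontinuous. So $Q$ is unexposed just when they are all {\em quasi-continuous} at $Q$ in the sense of Kempisty (1932): each is nearly equal to its value at $Q$ on some nonempty open sets arbitrarily close to $Q$, which need not contain $Q$.

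For $i\in\{0,1\}$, consider the open sets $U\subseteq W$ such that the exposed members of $H_{1-i}\cap U$ are dense in $H_{1-i}\cap U$. These include the open sets that miss $H_{1-i}$. Their union $U_i$ is again such a set. Define the {\em attainable region} by
\[
T=(H_0\cap U_0)\cup(H_1\cap U_1).
\]

Some standard facts will be used without comment (see Bogachev 2007, Chapter 8; Kechris 1995). For bounded $f$, the map $P\mapsto P^nf$ is continuous, lower semicontinuous, or Borel whenever $f$ is. There are continuous $u_m:\X\to[0,1]$ such that $d(P,Q)=\sum_m2^{-m}|Pu_m-Qu_m|$ metrizes $\Prob$; fix such a metric. The total variation distance $\|P-Q\|=\sup_A|P(A)-Q(A)|$ satisfies $|P^nf-Q^nf|\le n\|P-Q\|$ for $0\le f\le1$, and its closed balls are weakly closed.

\section{The Main Impossibility Result}

\begin{theorem}
Consider any problem $H_0$ versus $H_1$.
\begin{enumerate}
\item[(a)] If a test $\varphi$ is densely consistent in each hypothesis, then for each $i$,
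\[
\limsup_{n\to\infty}P^n\varphi_n^{1-i}=1\quad\text{for all but meagerly many }P\in W\setminus U_i .
\]
In particular, $\varphi$ is consistent only on a meager subset of $W\setminus T$.
\item[(b)] For each $i$, some test is densely consistent in each hypothesis and consistent on all but a meager subset of $H_i\cap U_i$. If $H_0$ has the Baire property, a single test does this for both values of $i$.
\end{enumerate}
Consequently, $T$ is meager if and only if no test achieves both
\begin{enumerate}
\item dense consistency in each hypothesis, and
\item nonmeager consistency.
\end{enumerate}
\end{theorem}

\begin{remark*}
For a finite-precision test, the proof of (a) gives the same conclusion with $U_i$ replaced by the smaller set $W\setminus\overline{H_{1-i}}$. When both hypotheses are dense that set is empty, and we recover Lin's Theorem 1. For arbitrary tests, two cases are worth recording. If both hypotheses are dense and no measure is exposed, then $T=\varnothing$. And if $H_1$ is dense, is meager, and has no exposed member, then $U_0=\varnothing$, so $T\subseteq H_1$ is meager.

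The theorem also settles the next standard up. Dense consistency in each hypothesis can be combined with {\em comeager} consistency iff $T$ is comeager and $H_0$ has the Baire property. The last condition is necessary because, for a comeagerly consistent test, $H_0$ differs from the Borel set $\{P\in W:P^n\varphi_n^0\to1\}$ by a meager set.
\end{remark*}

\begin{example*}
Here is a problem to which Theorem 1 applies although no member of $H_1$ is the setwise limit of any sequence of other measures in the model. It is therefore outside the reach of the continuity arguments mentioned in the introduction.

Let $\lambda$ be uniform on $[0,1]$. For $m\ge2$, cut $[0,1]$ into $m$ equal blocks and each block into $m$ equal cells. A measure of {\em level} $m$ is the uniform distribution on a union of $m$ cells, one from each block. List all these measures as $\gamma_1,\gamma_2,\ldots$ in order of level; then $\gamma_j\to\lambda$ weakly. For $A\subseteq\{1,2,\ldots\}$ and an integer $t\ge0$, put $\gamma^{A,t}=\gamma_j$ if $t\in A\cup\{0\}$ and $j$ is the least member of $A$ above $t$. In all other cases put $\gamma^{A,t}=\lambda$. On $\X=\{0,1,2,\ldots\}\times[0,1]$, let
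\[
P_A=\sum_{t\ge0}2^{-t-1}\,\delta_t\otimes\gamma^{A,t}.
\]
The map $A\mapsto P_A$ is continuous and injective on the Cantor space of all such $A$, so it is a homeomorphism onto its image $W$. Let $H_0$ say that $A$ is infinite, and $H_1$ that it is finite. Both are dense, and $H_1$ is meager.

Fix a finite $A$ and let $t=\max(A\cup\{0\})$. For $j>t$, the open sets $N_j=\{P_B:B\cap[1,j]=A\cup\{j\}\}$ converge to $P_A$, and every member of $N_j$ is within $2^{-j}$ of $P_{A\cup\{j\}}$ in total variation. So if $\{P:P^n(O)>c\}$ is dense near $P_A$, then
\[
P_{A\cup\{j\}}^n(O)>c-n2^{-j}\quad\text{for all large }j.
\]
Average $P_{A\cup\{j\}}^n$ over those $j$ for which $\gamma_j$ has level $m$, with $m$ large. The average agrees with $P_A^n$ except on the event that two observations lie in the same block of $\{t\}\times[0,1]$, and that event has probability at most $n^2/m$ under both. Letting $m\to\infty$ gives $P_A^n(O)\ge c$. Thus no member of $H_1$ is exposed, and no test achieves standards 1 and 2.

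Yet along any sequence in $W\setminus\{P_A\}$ that converges to $P_A$, the $t$-th component is eventually a measure $\gamma_j$ whose level tends to infinity. Along a subsequence, these components are all carried by one set of $\lambda$-measure less than $1$. So the convergence is not setwise.
\end{example*}

Three lemmas lead to the proof of Theorem 1. Call two sets $A,B\subseteq\Prob$
\begin{itemize}
\item {\em separated} iff there are $n$, a Borel $f:\X^n\to[0,1]$, and numbers $a<b$ such that $P^nf\le a$ on $A$ and $P^nf\ge b$ on $B$;
\item {\em discernible} iff there are Borel sets $E_n\subseteq\X^n$ such that $P^n(E_n)\to0$ for each $P\in A$ and $P^n(E_n)\to1$ for each $P\in B$.
\end{itemize}
Both relations are symmetric and pass to subsets. A single measure is treated as a singleton. Sets $D_0\subseteq H_0$ and $D_1\subseteq H_1$ are discernible iff some test is consistent on their union: given a test, take $E_n=\{\varphi_n^1>1/2\}$.

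The first lemma collects known facts (compare Le Cam \& Schwartz 1960, and Ermakov 2017, Section 3).

\begin{lemma}\label{basic}
\begin{enumerate}
\item[(a)] Separated sets are discernible, with uniform convergence on both sets.
\item[(b)] If $A$ and $A'$ are each separated from $B$, so is $A\cup A'$. The same holds for discernibility.
\item[(c)] If each of the countably many sets $A_k$ is separated from each of the countably many sets $B_l$, then $\bigcup_kA_k$ and $\bigcup_lB_l$ are discernible.
\item[(d)] Let $\rho(P,Q)=\sum_m2^{-m}|P^{n_m}f_m-Q^{n_m}f_m|$, where the $f_m:\X^{n_m}\to[0,1]$ are Borel. Sets at positive $\rho$-distance are separated. In particular, so are sets at positive $d$-distance.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Average $f$ over disjoint blocks of $n$ observations, and take the event that the average exceeds $(a+b)/2$. Chebyshev's inequality gives uniform convergence.

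(b) Intersect the events that work for $A$ with those that work for $A'$. For separation, use the events from (a) at one large sample size.

(c) Let $E_n^{kl}$ be the events given by (a) for $A_k$ and $B_l$, and let $\varepsilon_n^{kl}\to0$ bound their error probabilities. Choose $m(n)\to\infty$ so slowly that $\sum_{k,l\le m(n)}\varepsilon_n^{kl}\to0$. At any measure in either union, this sum eventually bounds the error probability of $E_n=\bigcup_{l\le m(n)}\bigcap_{k\le m(n)}E_n^{kl}$.

(d) Let $A,B$ be nonempty and at distance $\delta>0$. Give $[0,1]^\N$ the metric $\sum_m2^{-m}|s_m-t_m|$, and put $h(P)=(P^{n_m}f_m)_m$. From $N$ observations, estimate the $m$-th coordinate by the average of $f_m$ over disjoint blocks (by $0$ if $N<n_m$). The expected distance between the estimate and $h(P)$ tends to $0$ uniformly in $P$. Hence the probability that the estimate lies within $\delta/2$ of $h(B)$ tends to $0$ uniformly on $A$, and to $1$ uniformly on $B$.
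\end{proof}

The next lemma takes over the role of finite precision. It turns separation from a dense set, however small and by however irregular a test, into separation from a dense open set.

\begin{lemma}[The Exposure Lemma]\label{exposure}
For $Q\in W$, the following are equivalent:
\begin{enumerate}
\item $Q$ is exposed.
\item $Q$ is separated from some dense open subset of $W$.
\item $Q$ is separated from some $S\subseteq W$ that is dense in a neighborhood of $Q$.
\end{enumerate}
\end{lemma}

\begin{proof}
$1\To2$: Take $n,O,c$ as in the definition. The set $G=\{P\in W:P^n(O)>c\}$ is open, is separated from $Q$, and is dense in the $d$-ball of some radius $2r$ about $Q$. So $G\cup\{P\in W:d(P,Q)>r\}$ is dense and open. It is separated from $Q$ by Lemma \ref{basic}(b) and (d).

$2\To3$ is immediate.

$3\To1$: By Lemma \ref{basic}(a), some Borel $E\subseteq\X^n$ has $Q^n(E)<1/2<P^n(E)$ for all $P\in S$. By outer regularity of the single measure $Q^n$, there is an open $O\supseteq E$ with $Q^n(O)<1/2$. Then $\{P\in W:P^n(O)>1/2\}$ contains $S$.
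\end{proof}

\begin{lemma}[The Extension Lemma]\label{extension}
Let $D_0\subseteq H_0$ and $D_1\subseteq H_1$ be discernible. Let $G_0,G_1\subseteq W$ be open, and suppose that each $D_{1-i}\cap G_i$ is discernible from some comeager set $C_i\subseteq W$. Then, for each $i$, some test is consistent on $D_0\cup D_1$ and on all but a meager subset of $H_i\cap G_i$. If $H_0$ has the Baire property, a single test does this for both $i$.
\end{lemma}

\begin{proof}
Let $V_0\subseteq G_0$ and $V_1\subseteq G_1$ be any disjoint open sets, and put $S_i=H_i\cap V_i\cap C_i$. The set $V_i$ is the union of the sets $\{P\in W:d(P,W\setminus V_i)\ge1/k\}$. By Lemma \ref{basic}(c) and (d), it is discernible from $W\setminus V_i$. By Lemma \ref{basic}(b), $S_i$ is then discernible from
\[
(W\setminus V_i)\cup(D_{1-i}\cap G_i)\ \supseteq\ S_{1-i}\cup D_{1-i}.
\]
So each of $S_0,D_0$ is discernible from each of $S_1,D_1$. By Lemma \ref{basic}(b) again, some test is consistent on $S_0\cup D_0\cup S_1\cup D_1$.

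For the first assertion, take $V_i=G_i$ and $V_{1-i}=\varnothing$. For the second, let $G$ be an open set that differs from $H_0$ by a meager set, and take $V_0=G_0\cap G$ and $V_1=G_1\setminus\overline G$. Since $\overline G\setminus G$ is nowhere dense, each $(H_i\cap G_i)\setminus S_i$ is meager.
\end{proof}

\begin{proof}[Proof of Theorem 1]
{\em Part (a).} Fix $i$. For an integer $N$ and a rational $c<1$, let
\[
F=\{P\in W:P^n\varphi_n^{1-i}\le c\text{ for all }n\ge N\},\qquad V=\operatorname{int}\overline F .
\]
Suppose that $\varphi$ is consistent at $Q\in H_{1-i}\cap V$. Then $Q^n\varphi_n^{1-i}>c$ for some $n\ge N$, so $Q$ is separated from $F$. By the Exposure Lemma, $Q$ is exposed. Such measures $Q$ are dense in $H_{1-i}\cap V$, and therefore $V\subseteq U_i$. It follows that $F\setminus U_i$ lies in the nowhere dense set $\overline F\setminus V$. Every $P$ with $\limsup_nP^n\varphi_n^{1-i}<1$ belongs to one of the countably many sets $F$, so (a) is proved.

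(If $\varphi$ has finite precision, then $F$ is closed, so $V\subseteq F$ and there is no such $Q$. Then $V$ misses $H_{1-i}$, which justifies the first claim of the Remark.)

\smallskip
{\em Part (b).} For each $i$, let $D_{1-i}$ be the union of a countable dense subset of $H_{1-i}\setminus U_i$ and a countable dense subset of $H_{1-i}\cap U_i$ consisting of exposed measures. Then $D_{1-i}$ is dense in $H_{1-i}$. Being countable and disjoint, $D_0$ and $D_1$ are discernible by Lemma \ref{basic}(c) and (d).

By the Exposure Lemma, each $Q\in D_{1-i}\cap U_i$ is separated from a dense open set. The intersection $C_i$ of these countably many open sets is comeager, and it is discernible from $D_{1-i}\cap U_i$ by Lemma \ref{basic}(c). Now apply the Extension Lemma with $G_i=U_i$.

\smallskip
Finally, if $T$ is meager, then (a) excludes any test that achieves standards 1 and 2. If $T$ is nonmeager, so is one of the sets $H_i\cap U_i$, and (b) supplies such a test.
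\end{proof}

\section{Converse Result: A Characterization Theorem}

Meager success looks like a much worse predicament than the mere absence of a pointwise consistent test. For families of densities, however, the second always brings the first with it, on a compact subproblem. Recall that a set is {\em analytic} iff it is a continuous image of a Polish space; every Borel subset of $\Prob$ is analytic.

\begin{theorem}
Suppose that $H_0$ and $H_1$ are analytic and that $W$ is dominated. The following are equivalent:
\begin{enumerate}
\item No test is pointwise consistent.
\item There is a nonempty compact $K\subseteq W$, in which both $H_0\cap K$ and $H_1\cap K$ are dense, such that no test for the problem $H_0\cap K$ versus $H_1\cap K$ is both densely consistent in each hypothesis and nonmeagerly consistent.
\item There is a nonempty compact $K\subseteq W$, in which both $H_0\cap K$ and $H_1\cap K$ are dense, such that one of these two sets is countable and has no member that is exposed in $K$.
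\end{enumerate}
\end{theorem}

Condition 3 says that the problem contains an analogue of Cover's problem, with unexposed measures in the role of the rationals. The construction of $K$ follows the pattern of the theorem of Hurewicz, as developed by Kechris, Louveau \& Woodin (1987) and Solecki (1994). The additional task here is to keep those measures unexposed.

Fix a probability measure $\mu$ that dominates $W$. The set $\Prob_\mu=\{P:P\ll\mu\}$ is Polish under total variation. Call a subset of $H_i$ {\em small} iff it is separated from each single member of $H_{1-i}$. The first lemma adapts the $F_\sigma$ criterion of Dembo \& Peres (1994) to the topology of Le Cam \& Schwartz (1960); see Kleijn (2022) for related criteria.

\begin{lemma}\label{small}
If each hypothesis is a countable union of small sets, then some test is pointwise consistent.
\end{lemma}

\begin{proof}
Write $H_0=\bigcup_kA_k$ and $H_1=\bigcup_kB_k$ with all terms small. By Lemma \ref{basic}(b), we may take both sequences to be increasing. For each $k$ and each $Q\in H_1$, there are $n$, a Borel $f:\X^n\to[0,1]$, and $c$ such that $P^nf\le c$ on $A_k$ and $Q^nf>c$. The last inequality defines a set that is open in total variation, and $H_1$ is separable in total variation. So countably many triples $(n,f,c)$ serve for all $k$ and all $Q$. Do the same with the hypotheses exchanged, and form $\rho$ from all the chosen functions as in Lemma \ref{basic}(d).

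Then $\rho(Q,A_k)>0$ for all $Q\in H_1$, and $\rho(P,B_k)>0$ for all $P\in H_0$. Hence the sets
\[
A_{k,r}=\{P\in A_k:\rho(P,B_k)\ge1/r\},\qquad B_{l,s}=\{Q\in B_l:\rho(Q,A_l)\ge1/s\}
\]
cover $H_0$ and $H_1$, respectively. The $\rho$-distance between $A_{k,r}$ and $B_{l,s}$ is at least $1/r$ if $l\le k$, and at least $1/s$ if $k\le l$. Apply Lemma \ref{basic}(d) and (c).
\end{proof}

The second lemma uses the compactness argument behind Kaplansky's theorem that the weak topology of a Banach space is countably tight.

\begin{lemma}\label{fan}
Let $S\subseteq\Prob_\mu$ and $Q\in\Prob_\mu\setminus S$. If $Q$ is not separated from $S$, then there are distinct $P_1,P_2,\ldots\in S$, converging weakly to $Q$, such that $Q$ is separated from no tail $\{P_j:j\ge J\}$.
\end{lemma}

\begin{proof}
By Lemma \ref{basic}(b) and (d), $Q$ is not separated from $S_m=\{P\in S:d(P,Q)<1/m\}$. Let $\mathcal F_m=\{f\in L^\infty(\mu^m):0\le f\le1\}$, a weak-$*$ compact set. The sets
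\[
\{f\in\mathcal F_m:P^mf<Q^mf+1/m\},\qquad P\in S_m,
\]
are relatively weak-$*$ open. They cover $\mathcal F_m$, since an uncovered $f$ would separate $Q$ from $S_m$. Let the finite set $R_m\subseteq S_m$ index a subcover, and put $R=\bigcup_mR_m$.

A Borel function $f:\X^n\to[0,1]$ can be regarded as a function on $\X^m$ for every $m\ge n$. So $\inf_{P\in R}P^nf\le Q^nf$, and $Q$ is not separated from $R$. But $Q$ is separated from every finite subset of $S$. Thus $R$ is infinite and, by Lemma \ref{basic}(b), $Q$ is separated from no cofinite subset of $R$. Each ball about $Q$ contains all but finitely many members of $R$, so any enumeration of $R$ without repetitions will do.
\end{proof}

\begin{proof}[Proof of Theorem 2]
$3\To2$: A space with two disjoint dense subsets has no isolated points, so its countable subsets are meager. Apply the second case in the Remark after Theorem 1.

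$2\To1$: A nonempty compact metric space is nonmeager in itself. So a pointwise consistent test would achieve both standards on $K$.

$1\To3$: By Lemma \ref{small}, one hypothesis, say $H_0$, is not a countable union of small sets.

\smallskip
\noindent{\em Step 1: remove the small part.} The inclusion of $\Prob_\mu$ in $\Prob$ is continuous, so $H_0$ is also analytic under total variation. Let $\pi:\N^\N\to H_0$ be a surjection that is continuous in total variation. Delete from $\N^\N$ every basic open set whose image is a countable union of small sets, and call the remainder $Y$. The image of the deleted part is a countable union of small sets. So $Y$ is closed and nonempty. Moreover, no nonempty relatively open subset of $Y$ has a small image, for otherwise some basic open set meeting $Y$ would have been deleted. Fix a complete metric on $Y$.

\smallskip
\noindent{\em Step 2: build a tree.} For each finite sequence $s$ of positive integers, we choose a nonempty relatively open $Y_s\subseteq Y$, starting with $Y_\varnothing=Y$. Write $F_s$ for the weak closure of $\pi(Y_s)$ in $\Prob$.

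Given $Y_s$, Step 1 provides $Q_s\in H_1$ that is not separated from $\pi(Y_s)$. Let $P_{s,1},P_{s,2},\ldots\in\pi(Y_s)$ be the sequence given by Lemma \ref{fan}. Its terms are distinct, differ from $Q_s$, and converge to $Q_s$. So they are the centers of pairwise disjoint closed $d$-balls $B_j$ that omit $Q_s$ and have radii at most $2^{-|s|-j}$. Let $Y_{sj}$ be an open neighborhood in $Y_s$ of a preimage of $P_{s,j}$, chosen so that its closure lies in $Y_s$, its diameter is at most $2^{-|s|}$, and
\[
\pi(Y_{sj})\subseteq B_j\cap\{P:\|P-P_{s,j}\|\le1/j\}.
\]
The set on the right is weakly closed, so it contains $F_{sj}$. Thus the sets $F_{sj}\subseteq F_s$ are pairwise disjoint, omit $Q_s$, have $d$-diameter at most $2^{-|s|}$, and converge to $Q_s\in F_s$ as $j\to\infty$.

\smallskip
\noindent{\em Step 3: form the compact set.} For each infinite sequence $a$, the sets $Y_{a|k}$ intersect in one point. Its image $P_a$ belongs to $H_0$ and to every $F_{a|k}$. Let $K$ consist of all the $Q_s$ and all the $P_a$, and let $K_s$ consist of those whose index extends $s$. Then
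\[
K_s\subseteq F_s,\qquad K_s=\{Q_s\}\cup\bigcup_jK_{sj}.
\]
The set $\{Q_s\}\cup\bigcup_{j'\ne j}F_{sj'}$ is closed and misses $F_{sj}$. So $K_{sj}$ is open in $K_s$ and, by induction, in $K$.

Consider a sequence in $K$. If there is an $a$ such that every $K_{a|k}$ contains infinitely many of its terms, then a subsequence converges to $P_a$. Otherwise some $K_s$ contains infinitely many terms while each $K_{sj}$ contains finitely many, and a subsequence converges to $Q_s$. So $K$ is compact.

The set $H_1\cap K$ consists of the $Q_s$ and is countable. It is dense in $K$ because $Q_{a|k}\to P_a$. The set $H_0\cap K$ is dense in $K$ because it meets each $K_{sj}$, and these sets converge to $Q_s$.

\smallskip
\noindent{\em Step 4: no $Q_s$ is exposed in $K$.} Suppose that $c>Q_s^n(O)$ and that $\{P\in K:P^n(O)>c\}$ is dense in a neighborhood of $Q_s$ in $K$. This set meets the nonempty open set $K_{sj}$ for all large $j$. Hence $P_{s,j}^n(O)>c-n/j$ for all large $j$. So $Q_s$ is separated from a tail of $(P_{s,j})_j$, contrary to the choice of that sequence.
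\end{proof}

\section{More on ``Exposed''}

The following proposition gives ways to decide whether a measure is exposed. Part 1 rests on the classical duality between tests and mixtures (Kraft 1955). Part 2 is the familiar case in which power functions are continuous.

\begin{proposition}
\begin{enumerate}
\item A measure $Q\in W$ is unexposed iff, for every dense $S\subseteq W$ and every $n$, $Q^n$ is a limit in total variation of finite mixtures of the measures $P^n$ with $P\in S$.
\item If the members of $W$ have uniformly integrable densities with respect to a probability measure $\mu$, then none is exposed.
\item If the unexposed measures are dense in a nonempty open set $U\subseteq W$, then $U$ is dominated apart from a meager set.
\end{enumerate}
\end{proposition}

\begin{proof}
1. If $Q$ is exposed, some $f$ separates it from a dense set $S$, and the same $f$ keeps $Q^n$ away from the mixtures. Conversely, suppose the mixture condition fails for $S$ and $n$. We may shrink $S$ to a countable dense set, and choose $\nu$ dominating $S\cup\{Q\}$. The Hahn--Banach theorem in $L^1(\nu^n)$ gives a bounded Borel $f$ with $Q^nf<\inf_{P\in S}P^nf$. Rescale $f$ into $[0,1]$ and apply the Exposure Lemma.

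2. Fix an open $O\subseteq\X^n$ and $\varepsilon>0$. Choose $t>0$ such that $P(dP/d\mu>t)\le\varepsilon$ for all $P\in W$. Choose a continuous $f$ with $0\le f\le1_O$ and $\mu^n(1_O-f)\le\varepsilon t^{-n}$. Then $0\le P^n(O)-P^nf\le(n+1)\varepsilon$ on $W$. So $P\mapsto P^n(O)$ is a uniform limit of continuous functions, and is continuous.

3. Let $Q_1,Q_2,\ldots\in U$ be unexposed and dense in $U$, and put $\mu=\sum_k2^{-k}Q_k$. Let $A_r$ be the set of $P\in U$ whose $\mu$-singular part has mass at least $1/r$. It suffices to show that $A_r$ is nowhere dense. If not, some countable $S\subseteq A_r$ is dense in a nonempty open $V\subseteq U$. As $S$ is countable, a single $\mu$-null Borel set $N$ has $P(N)\ge1/r$ for all $P\in S$. Any $Q_k\in V$ has $Q_k(N)=0$, so it is exposed by the Exposure Lemma. This is a contradiction.
\end{proof}

It follows that some domination is indispensable if Lin's conclusion is to hold for all tests.

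\begin{corollary}\label{dom}
Let $W$ be a Baire space. If no test achieves both standards of Theorem 1, then $W$ is dominated apart from a meager set. If instead every dominated subset of $W$ is meager, and $H_0$ has the Baire property, then some test is densely consistent in each hypothesis and comeagerly consistent.
\end{corollary}

\begin{proof}
Let $V$ be the interior of the set of exposed measures. Then $V\subseteq U_0\cap U_1\subseteq T$. In the first case $T$ is meager, so $V$ is empty, and part 3 of the proposition applies with $U=W$. In the second case, part 3 shows that the unexposed measures are nowhere dense. So $V$ is dense and open, and Theorem 1(b) applies.
\end{proof}

\begin{example*}
Domination cannot be dropped from Theorem 2. On $\X=[0,1]$, let $H_0$ consist of the purely atomic measures and $H_1$ of all the others. Both sets are Borel. For any $\mu$, the test that announces $H_0$ if every observation is an atom of $\mu$, and $H_1$ otherwise, is consistent at every $P\ll\mu$. Suppose that $K$ satisfied condition 2 of Theorem 2. By Corollary \ref{dom}, one measure $\mu$ would dominate a comeager subset of $K$, together with countable dense subsets of $H_0\cap K$ and $H_1\cap K$. The test just described would then achieve both standards on $K$. So condition 2 fails.

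Condition 1 nevertheless holds, as Kingman's (1978) paintbox construction shows. Let $\Delta$ be the set of sequences $w_1\ge w_2\ge\cdots\ge0$ with sum at most $1$, which is compact in the product topology. With $\xi_k$ independent and uniform, consider the random measure $P_w=\sum_kw_k\delta_{\xi_k}+(1-\sum_kw_k)\lambda$. Given the pattern of ties in a sample from $P_w$, the distinct values are independent and uniform. By inclusion--exclusion, the probability of each pattern is a polynomial in the sums $\sum_kw_k^r$ with $r\ge2$. These sums are continuous on $\Delta$, because $w_k\le1/k$. So $w\mapsto\mathbb E\,P_w^n\varphi_n^0$ is continuous for any test. For a pointwise consistent test, these functions would converge to the indicator of $\{w:\sum_kw_k=1\}$. That set and its complement are both dense, whereas a pointwise limit of continuous functions on $\Delta$ has a point of continuity.
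\end{example*}

\section{Another Characterization Result}

Call a problem {\em distribution-free} iff $W$ is dense in $\Prob$. The test in the introduction shows that, in such a problem, consistency on {\em some} dense sets may cost nothing. So let us prescribe the sets, and ask which choices force meager success.

A {\em meager sequence} is a sequence $M=(M_n)_{n\ge1}$ in which $M_n$ is a meager Borel subset of $\X^n$. A measure $P$ {\em ignores} $M$ iff $P^n(M_n)=0$ for all $n$. Call a set of measures {\em thin} iff there is a meager sequence that none of its members ignores. Subsets and countable unions of thin sets are thin. Since $W$ is second countable, each $D\subseteq W$ therefore has a largest open set $U(D)\subseteq W$ such that $D\cap U(D)$ is thin. Call $D$ {\em everywhere thick} iff $U(D)=\varnothing$. Equivalently, for each meager sequence, the members of $D$ that ignore it are dense.

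\begin{theorem}
In a distribution-free problem, let $D_0\subseteq H_0$ and $D_1\subseteq H_1$ be sets on whose union some test is consistent.
\begin{enumerate}
\item[(a)] Every test $\varphi$ that is consistent on $D_0\cup D_1$ satisfies, for each $i$,
\[
\limsup_{n\to\infty}P^n\varphi_n^{1-i}=1\quad\text{for all but meagerly many }P\in W\setminus U(D_{1-i}).
\]
\item[(b)] For each $i$, some test is consistent on $D_0\cup D_1$ and on all but a meager subset of $H_i\cap U(D_{1-i})$. If $H_0$ has the Baire property, a single test does this for both $i$.
\end{enumerate}
Consequently, consistency on $D_0\cup D_1$ rules out nonmeager consistency if and only if $H_0\cap U(D_1)$ and $H_1\cap U(D_0)$ are both meager. In particular, it does so when $D_0$ and $D_1$ are everywhere thick.
\end{theorem}

The proof needs the fact that a generic measure ignores any given meager sequence. For a single observation this goes back to Dubins \& Freedman (1964), and the perturbation used below is in the spirit of Mycielski (1964). I prove a version for mixtures of products, which will also supply the alternatives in the application.

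\begin{lemma}\label{generic}
Let $\X=\V\times\Z$ with $\V,\Z$ Polish. Fix nonempty open sets $B_1,\ldots,B_J\subseteq\Z$ and positive weights $w_1,\ldots,w_J$ with sum $1$. For $\theta=(R_j,S_j)_{j\le J}$ in the Polish space $\Theta=\prod_j\bigl(\Prob(\V)\times\Prob(B_j)\bigr)$, put
\[
Q_\theta=\sum_jw_j\,R_j\otimes S_j .
\]
Then each meager sequence is ignored by $Q_\theta$ for a comeager set of $\theta\in\Theta$. In particular, on any Polish space $\X$, each meager sequence is ignored by a comeager subset of every dense $W\subseteq\Prob$.
\end{lemma}

\begin{proof}
It suffices to show that $\{\theta:Q_\theta^n(C)<\varepsilon\}$ is open and dense whenever $C\subseteq\X^n$ is closed and nowhere dense and $\varepsilon>0$. It is open because $\theta\mapsto Q_\theta$ is continuous and $C$ is closed.

Let $\Theta'\subseteq\Theta$ be nonempty and open. A configuration of points $v_{j,a}\in\V$ and $z_{j,b}\in B_j$, for $j\le J$ and $a,b\le m$, determines a parameter by
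\[
R_j=\frac1m\sum_a\delta_{v_{j,a}},\qquad S_j=\frac1m\sum_b\delta_{z_{j,b}} .
\]
For all large $m$, the configurations whose parameter lies in $\Theta'$ form a nonempty open set. Fix such an $m>n^2/\varepsilon$.

A draw from $Q_\theta$ has the form $(v_{j,a},z_{j,b})$, where $j$ has law $w$ and, independently, $a$ and $b$ are independent and uniform. Consider a list $(j_t,a_t,b_t)_{t\le n}$ in which the $a_t$ are distinct and the $b_t$ are distinct. The map sending a configuration to $(v_{j_t,a_t},z_{j_t,b_t})_{t\le n}$ is a coordinate projection onto an open subset of $\X^n$. It is continuous and open, so the preimage of $C$ is nowhere dense. There are finitely many lists, so some configuration with parameter $\theta\in\Theta'$ avoids all these preimages. A sample from this $Q_\theta$ can lie in $C$ only if an $a$-index or a $b$-index is repeated. Hence $Q_\theta^n(C)\le n(n-1)/m<\varepsilon$.

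For the last assertion, take $J=1$ and let $\Z$ be a single point, so that $\Theta$ is $\Prob$. A dense open subset of $\Prob$ meets a dense set $W$ in a dense open subset of $W$.
\end{proof}

\begin{lemma}[The Transfer Lemma]\label{transfer}
Let $W$ be dense in $\Prob$, let $D\subseteq W$, and let $f_n:\X^n\to[0,1]$ be Borel. If $\limsup_nQ^nf_n\ge\beta$ for every $Q\in D$, then $\limsup_nP^nf_n\ge\beta$ for all but meagerly many $P\in W\setminus U(D)$.
\end{lemma}

\begin{proof}
A Borel function on a Polish space has a continuous restriction to some dense $G_\delta$ set (Kechris 1995, Theorem 8.38). Let $L_n\subseteq\X^n$ be such a set for $f_n$, and put
\[
g_n(x)=\sup\Bigl\{\,\inf_{O\cap L_n}f_n:\ O\text{ open},\ x\in O\Bigr\}.
\]
Then $g_n:\X^n\to[0,1]$ is lower semicontinuous and equals $f_n$ on $L_n$. Let $M_n=\X^n\setminus L_n$. If $P$ ignores the meager sequence $M$, then $P^nf_n=P^ng_n$ for all $n$.

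Let $D'$ consist of the members of $D$ that ignore $M$. The open set $W\setminus\overline{D'}$ meets $D$ in a thin set, so $W\setminus U(D)\subseteq\overline{D'}$. For an integer $N$ and a rational $c<\beta$, the set
\[
G_{N,c}=\{P\in W:P^ng_n>c\text{ for some }n\ge N\}
\]
is open and contains $D'$. Therefore $\overline{D'}\setminus G_{N,c}$ is nowhere dense. Together with Lemma \ref{generic}, this shows that all but meagerly many $P\in\overline{D'}$ lie in every $G_{N,c}$ and ignore $M$. These measures satisfy the conclusion.
\end{proof}

\begin{proof}[Proof of Theorem 3]
For (a), apply the Transfer Lemma with $D=D_{1-i}$, $f_n=\varphi_n^{1-i}$, and $\beta=1$.

For (b), put $G_i=U(D_{1-i})$. Let $M$ be a meager sequence that no member of $D_{1-i}\cap G_i$ ignores, and let $C_i$ consist of the members of $W$ that do ignore it. By Lemma \ref{generic}, $C_i$ is comeager. The countably many sets $\{Q:Q^n(M_n)\ge1/r\}$ cover $D_{1-i}\cap G_i$, and each is separated from $C_i$. So $D_{1-i}\cap G_i$ is discernible from $C_i$ by Lemma \ref{basic}(c), and the Extension Lemma applies. The final assertions follow from (a) and (b).
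\end{proof}

We can now return to conditional independence. Sutherland (2026, Theorem 3.1 and Section 9) proves the inequality below within a class of bounded densities. Here it is established generically in the space of all distributions, which is the setting of Lin's example.

\begin{corollary}
Let $X,Y,Z$ take values in nonempty Polish spaces, the first two having at least two points and the third having no isolated points. Let $H_0$ consist of all joint laws under which $X$ and $Y$ are independent given $Z$, and let $H_1=\Prob\setminus H_0$.
\begin{enumerate}
\item For every test $\varphi$, the laws $P\in H_0$ that satisfy
\[
\limsup_{n\to\infty}P^n\varphi_n^1\ \ge\ \inf_{Q\in H_1}\limsup_{n\to\infty}Q^n\varphi_n^1
\]
form a comeager subset of $\Prob$. In particular, every test that is consistent on $H_1$ is inconsistent on a comeager set.
\item No test is consistent throughout a nonempty open subset of $\Prob$.
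\item For every dominated $A\subseteq H_1$, some test is consistent on $A$, densely consistent in each hypothesis, and comeagerly consistent.
\end{enumerate}
\end{corollary}

\begin{proof}
Let $\V$ be the space of values of $(X,Y)$, and $\Z$ that of $Z$. Since $\Z$ has no isolated points, the finitely supported laws whose atoms have distinct $z$-coordinates form a dense set $\mathcal D\subseteq\Prob$.

\smallskip
\noindent{\em $H_0$ is comeager.} For a bounded continuous function $h$ of $x$, let $e_h(P)$ be the infimum of $\int|h(x)-g(z)|\,dP$ over bounded continuous $g$. The function $e_h$ is nonnegative and upper semicontinuous, and it vanishes on $\mathcal D$. So its zero set is a dense $G_\delta$. Intersect these sets over countably many $h$ that generate the Borel sets of values of $X$. Under any law in the intersection, $X$ is measurable with respect to $Z$ up to null sets, and so it is independent of $Y$ given $Z$.

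\smallskip
\noindent{\em $H_1$ is everywhere thick.} Let $V\subseteq\Prob$ be nonempty and open, and let $M$ be a meager sequence. Choose $\sum_jw_j\delta_{(v_j,z_j)}\in V\cap\mathcal D$ and pairwise disjoint open sets $B_j\ni z_j$. In the notation of Lemma \ref{generic}, $\{\theta:Q_\theta\in V\}$ is nonempty and open.

The laws in $\Prob(\V)$ that are not products of their marginals form an open set. This set is also dense. Indeed, take $x\ne x'$ and $y\ne y'$, and mix any given law with $\frac12(\delta_{(x,y)}+\delta_{(x',y')})$, giving the latter weight $t$. The covariance of $1_{\{X=x\}}$ and $1_{\{Y=y\}}$ is a polynomial in $t$ that equals $1/4$ at $t=1$, so it is nonzero for all small $t>0$.

By Lemma \ref{generic} and the Baire category theorem, there is therefore a $\theta$ such that $Q_\theta\in V$, $Q_\theta$ ignores $M$, and $R_1$ is not a product. Under $Q_\theta$, the conditional law of $(X,Y)$ given $Z$ is $R_1$ on the event $\{Z\in B_1\}$, which has probability $w_1>0$. So $Q_\theta\in H_1$.

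\smallskip
Part 1 now follows from the Transfer Lemma with $D=H_1$.

For part 2, suppose that $\varphi$ is consistent on a nonempty open $V$, and take $D=H_1\cap V$. Since $H_1$ is everywhere thick, $U(D)$ misses $V$. By the Transfer Lemma, all but meagerly many $P\in V$ belong to $H_0$ and satisfy $\limsup_nP^n\varphi_n^1=1$. As $V$ is nonmeager, such a $P$ exists, a contradiction.

For part 3, let $\mu$ dominate $A$ and a countable dense subset of $H_1$. Since $\X$ has no isolated points, it has a countable dense subset containing no atom of $\mu$. By outer regularity, this subset lies in a $\mu$-null dense $G_\delta$ set $L$. Announce $H_0$ if the first observation lies in $L$, and $H_1$ otherwise. This test is consistent at every alternative dominated by $\mu$. It is also consistent on $\{P\in H_0:P(L)=1\}$, which is comeager by Lemma \ref{generic}, and hence dense.
\end{proof}

Part 3 shows that power against all alternatives with Lebesgue densities would not be enough for the comeager failure in part 1. Parts 2 and 3 together also bear on Lin's hierarchy of standards. For densely consistent finite-precision tests in a Baire model, Lin (2026, Theorem 2) shows that a meager exceptional set is achievable only when a nowhere dense one is. For arbitrary tests these two standards come apart, and they do so already for conditional independence.

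\section*{References}

\begin{description}
\item Boeken, P., Skapinakis, E., Genin, K., \& Mooij, J. M. (2026) Topological Criteria for Hypothesis Testing with Finite-Precision Measurements. arXiv:2601.13946.

\item Bogachev, V. I. (2007) {\em Measure Theory}, Volume II. Berlin: Springer.

\item Cover, T. M. (1973) On Determining the Irrationality of the Mean of a Random Variable. {\em Annals of Statistics} 1: 862--871.

\item Dekel, E., \& Feinberg, Y. (2006) Non-Bayesian Testing of a Stochastic Prediction. {\em Review of Economic Studies} 73: 893--906.

\item Dembo, A., \& Peres, Y. (1994) A Topological Criterion for Hypothesis Testing. {\em Annals of Statistics} 22: 106--117.

\item Dubins, L., \& Freedman, D. (1964) Measurable Sets of Measures. {\em Pacific Journal of Mathematics} 14: 1211--1222.

\item Ermakov, M. (2017) On Consistent Hypothesis Testing. {\em Journal of Mathematical Sciences} 225: 751--769. arXiv:1403.6296.

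\item Kechris, A. S. (1995) {\em Classical Descriptive Set Theory}. New York: Springer.

\item Kechris, A. S., Louveau, A., \& Woodin, W. H. (1987) The Structure of $\sigma$-Ideals of Compact Sets. {\em Transactions of the American Mathematical Society} 301: 263--288.

\item Kempisty, S. (1932) Sur les fonctions quasicontinues. {\em Fundamenta Mathematicae} 19: 184--197.

\item Kingman, J. F. C. (1978) The Representation of Partition Structures. {\em Journal of the London Mathematical Society} (2) 18: 374--380.

\item Kleijn, B. J. K. (2022) {\em The Frequentist Theory of Bayesian Statistics}. Book manuscript, Chapter 9.

\item Koplowitz, J., Steif, J. E., \& Nerman, O. (1995) On Cover's Consistent Estimator. {\em Scandinavian Journal of Statistics} 22: 395--397.

\item Kraft, C. (1955) Some Conditions for Consistency and Uniform Consistency of Statistical Procedures. {\em University of California Publications in Statistics} 2: 125--141.

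\item Le Cam, L., \& Schwartz, L. (1960) A Necessary and Sufficient Condition for the Existence of Consistent Estimates. {\em Annals of Mathematical Statistics} 31: 140--150.

\item Leshem, A. (2026) Exact Exceptional Sets in Cover's Rationality Problem. arXiv:2612.45222.

\item Lin, H. (2026) Meager Success: A Theory of the Unlearnable for Hypothesis Testing. arXiv preprint, July 2026.

\item Mycielski, J. (1964) Independent Sets in Topological Algebras. {\em Fundamenta Mathematicae} 55: 139--147.

\item Solecki, S. (1994) Covering Analytic Sets by Families of Closed Sets. {\em Journal of Symbolic Logic} 59: 1022--1031.

\item Sutherland, D. J. (2026) Conditional Independence Is Not (Quite) Pointwise Testable. arXiv:2609.24221.
\end{description}

\end{document}
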